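# What a Pairwise Additive Noise Model Certifies When Parents Are Unidentified

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential edge orientation directs an edge once its endpoints, together with the parents found so far, fit a pairwise additive noise model (PANM). The parents not yet found act as hidden confounders and mediators. We ask whether they can produce a nonlinear fit that points the wrong way. For Gaussian noise we prove that they cannot: if $Y$ has additive Gaussian noise and is not an ancestor of $X$, then $X=h(Y)+N$ with $N$ independent of $Y$ forces $h$ to be affine. The rest of the system is arbitrary, and no smoothness, moment, faithfulness or genericity condition is needed. The conclusion extends to a broad class of noises when the variables have light tails, and it fails at exponential tails. For sub-Gaussian variables, the least residual mutual information of a backward regression with nonlinearity $\eta$ is $\exp(-\Theta(\eta^{-2}))$. A fit does not, however, certify the absence of confounders. We give Gaussian causal additive models on which the population algorithm of Huang and Zhou can reverse every edge but one. We then give a corrected procedure that recovers the true graph in every run and, for causal additive models, needs only bivariate independence tests.

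## 1. Introduction

A structural causal model generates variables $X_1,\dots,X_p$ along a directed acyclic graph (DAG) $\mathcal G_0$. In an additive noise model (ANM), the equations are

$$X_i=f_i(X_{\mathrm{pa}(i)})+\varepsilon_i,\qquad i=1,\dots,p, \tag{1}$$

with independent noises. Conditional independence determines at most the completed partially directed acyclic graph (CPDAG) of $\mathcal G_0$. Nonlinearity of the $f_i$ can determine the remaining directions (Hoyer et al., 2008; Peters et al., 2014).

Huang and Zhou (2025) recover these directions one edge at a time. They search for an undirected edge whose endpoints fit an ANM given their identified parents, and they orient it according to the fit. They prove that an edge with fully identified parents is available, but the search may also return an edge that fits although some parents are missing. Bivariate identifiability does not cover such an edge. It says that the two directions cannot both fit, which leaves open whether only the wrong one can. This paper determines what such a fit implies.

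### 1.1 Relevant Work

Write $Y=W+\varepsilon$, where $\varepsilon$ is the noise of $Y$ and $W$ is the total effect of its parents. Hoyer et al. (2008) and Zhang and Hyvärinen (2009) analyze backward ANMs when $W$ is a smooth function of $X$. Peters et al. (2014) reduce the multivariate problem to this case by conditioning on all other parents. Janzing et al. (2009) study one hidden confounder with independent additive errors. The closest result that we know is the errors-in-variables theorem of Schennach and Hu (2013). Under regularity conditions, it treats the case where $X$ is a function of $W$ plus another independent error. We allow any joint law for $(X,W)$.

Work on larger graphs with hidden variables makes further assumptions. Maeda and Shimizu (2021) and Pham et al. (2026) assume that two residuals are dependent whenever both depend on a common noise. Montagna et al. (2025) require hidden and observed parents to enter through separate additive terms. For hidden mediators, Meier et al. (2025) assume that no backward model exists. They also note that a mediator acting linearly preserves the forward ANM.

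Our proofs borrow several ideas. The use of entire functions goes back to Cramér (1936), and our stability rate parallels that of Sapogov (1951) for Cramér's theorem. The convexity property of Gaussian mixtures that we use underlies Tweedie's formula (Efron, 2011). Rolland et al. (2022) use second derivatives of the log-density to find sinks in fully observed models. The graphical step in our algorithm adapts the test for perfect elimination orderings of Rose et al. (1976).

### 1.2 Contribution of This Work

Our results are the following:

- Hidden variables cannot reverse a nonlinear additive noise fit under Gaussian noise (Theorem 1), or under regular noise and light tails (Theorem 2). They can at exponential tails (Proposition 3).
- A backward regression has a residual dependence of at least $\exp(-C/\eta^2)$, and this is sharp up to the constant $C$ (Theorem 4).
- A nonlinear fit with an independent residual certifies that every regressor is an ancestor. For additive fits, independence from each regressor separately suffices (Theorem 5).
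- The population theorem of Huang and Zhou fails as stated (Proposition 6), and a different orientation rule restores it for the nonlinear models above (Theorem 7).

Section 2 fixes notation, Section 3 treats two variables, and Section 4 treats graphs. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Graphs and Models

We write $\mathrm{pa}(v)$, $\mathrm{an}(v)$ and $\mathrm{adj}(v)$ for the parents, ancestors and adjacent nodes of $v$ in $\mathcal G_0$. In a partially directed acyclic graph (PDAG) $\mathcal G$, the set $\mathrm{pa}_{\mathcal G}(v)$ consists of the nodes with a directed edge into $v$. A *v-structure* is a pair of edges $i\to k\leftarrow j$ with $i,j$ nonadjacent.

A *causal additive model* (CAM) is an ANM with Gaussian noises in which each $f_i$ is a sum of smooth non-affine functions of single parents (Bühlmann et al., 2014). Source nodes may have any positive density. Throughout, Gaussian variables are nondegenerate, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\|\cdot\|$ is the $L^2$ norm of a random variable.

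### 2.2 Pairwise Additive Noise Models

An undirected edge $i-j$ of $\mathcal G$ follows the PANM in the direction $i\to j$ if two regressions have noise independent of their regressors. These are the regression of $X_i$ on $\mathrm{pa}_{\mathcal G}(i)$ and that of $X_j$ on $\{i\}\cup\mathrm{pa}_{\mathcal G}(j)$. The bivariate identifiability condition of Hoyer et al. (2008) is also required.

Algorithm 1 of Huang and Zhou picks any such edge and orients it. It then applies what we call the *common-child rule*: every node that is a child or an undirected neighbor of each of $i$ and $j$ is made a child of both. It next applies Meek's first rule, which turns $a\to b-c$ into $a\to b\to c$ for nonadjacent $a,c$, and repeats.

### 2.3 Private Noise

We say that $Y$ has *private noise* $\varepsilon$ relative to $X$ if

$$Y=W+\varepsilon,\qquad \varepsilon\perp\!\!\!\perp(X,W), \tag{2}$$

for some random variable $W$. This holds whenever $Y$ has an additive noise equation in an acyclic structural model and $X$ is a function of non-descendants of $Y$. The other equations may have any form, and the other variables may be hidden.

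A *backward fit* is a representation

$$X=h(Y)+N,\qquad N\perp\!\!\!\perp Y, \tag{3}$$

with $h$ Borel measurable. Conclusions about $h$ hold up to null sets.

## 3. The Direction of an Additive Noise Fit

### 3.1 Gaussian Noise

Our main result needs nothing beyond (2) and (3).

**Theorem 1.** *Suppose that $Y$ has private Gaussian noise relative to $X$. Then $h$ is affine in every backward fit.*

Since $X$ may be replaced by any function of $X$, the theorem also excludes backward post-nonlinear models with a non-affine inner function. It applies as well when the noise merely has an independent Gaussian summand, because the remainder can be absorbed into $W$.

The affine exception can be described exactly. If $h(y)=a+by$ with $b\ne0$, then $N=(X-a-bW)-b\varepsilon$, so $Y$ and $N$ both have Gaussian summands. Conversely, let $Y=U_1+G_1$ and $N=U_2+G_2$, with all four terms independent and $G_1,G_2$ Gaussian. The residual of $G_1$ after linear regression on $bG_1+G_2$ is then a private Gaussian noise of $Y$ relative to $a+bY+N$.

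### 3.2 Non-Gaussian Noise

We call a noise *regular* if it has a positive continuous density that is monotone on $(-\infty,-L]$ and on $[L,\infty)$ for some $L$. We call $V$ *light-tailed* if $\mathbb E\exp(|V|^{1+\delta})<\infty$ for some $\delta>0$.

**Theorem 2.** *Suppose that $X$ and $Y$ are light-tailed and that $Y$ has regular private noise $\varepsilon$ relative to $X$. In every backward fit, either $h$ is constant, or $h$ is affine and $\varepsilon$ is Gaussian.*

The linear Gaussian exception is therefore the only nontrivial one, whatever the hidden structure. The tail condition cannot be relaxed to exponential tails.

**Proposition 3.** *Let $h$ be any $C^2$ function with $h'$ and $h''$ bounded. Let $Y$ and $N$ be independent standard logistic variables, and put $X=h(Y)+N$. Then the law of $(X,Y)$ has a representation (2) in which $\varepsilon$ is Laplace.*

Laplace noise is regular. With exponential tails, a hidden mediator $X\to W\to Y$ can thus imitate any such mechanism from $Y$ to $X$ exactly.

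### 3.3 Approximate Independence

Edges are ranked in practice by the size of a dependence measure, so we also need to know how small this measure can be in the wrong direction. Define

$$h(y)=\mathbb E[X\mid Y=y],\qquad \eta=\min_{a,b}\|h(Y)-a-bY\|,\qquad I=\mathrm{MI}\big(X-h(Y),\,Y\big),$$

where MI denotes mutual information. We scale $Y$ so that its private noise has unit variance.

**Theorem 4.** *Let $\mathcal P_K$ be the set of laws of $(X,Y)$ under which $Y$ has private standard Gaussian noise relative to $X$, $\mathbb E e^{X^2/K^2}\le2$, and $\mathbb EY^4\le K^4$.*

*(a) There is a constant $C_K$ such that every law in $\mathcal P_K$ with $\eta>0$ satisfies $I\ge\exp(-C_K/\eta^2)$.*

*(b) There are absolute constants $K,c>0$ such that, for all sufficiently small $\theta>0$, some law in $\mathcal P_K$ has $\eta\ge\theta$ and $I\le\exp(-c/\theta^2)$.*

The bound in (a) does not depend on the number of hidden variables or on their mechanisms. The law constructed for (b) is within Kullback–Leibler divergence $\exp(-c/\theta^2)$ of a true ANM $X=\theta Y^2+N$. Distinguishing the two therefore requires a sample size exponential in $\theta^{-2}$.

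## 4. Sequential Edge Orientation

### 4.1 Certificates of Ancestry

Consider a decomposition $X_v=h(X_S)+N$ with $v\notin S$. We say that $h$ is *affine in $u\in S$* if, for some measurable $a$ and $b$,

$$h(X_S)=a(X_{S\setminus u})+b(X_{S\setminus u})X_u\quad\text{almost surely}.$$

For continuous $h$ and a positive joint density, this means that every section of $h$ in the coordinate $u$ is affine.

**Theorem 5.** *Consider an acyclic structural model with independent noises, and let $X_v=h(X_S)+N$ with $v\notin S$. Suppose that $D=S\setminus\mathrm{an}(v)$ is nonempty and that each node of $D$ has an additive noise equation. Assume one of the following:*

*(a) The noises of $D$ are Gaussian, and $N\perp\!\!\!\perp X_S$.*

*(b) The noises of $D$ are Gaussian, $h(X_S)=\sum_{u\in S}h_u(X_u)$, and $N\perp\!\!\!\perp X_u$ for each $u\in S$.*

*(c) The noises of $D$ are regular, $X_v$ and the $X_u$ with $u\in D$ are light-tailed, and $N\perp\!\!\!\perp X_S$.*

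*Then $h$ is affine in some $u\in D$.*

This answers our question. Suppose that the directed edges of $\mathcal G$ are correct and that a PANM holds in the direction $i\to j$ with a function that is not affine in $i$. If the true edge were $j\to i$, we would have $D=\{i\}$, a contradiction. Under either noise assumption, the direction is correct however many parents are unidentified.

Case (b) concerns the ranking statistic of Huang and Zhou, which compares a residual with one regressor at a time. Their condition (A2) assumes that a discretized version of this statistic is bounded away from zero whenever a child is among the regressors. For the undiscretized mutual information, Theorem 4(a) proves such a bound in terms of the fitted nonlinearity. Under its moment conditions, it applies to an additive least-squares fit with $Y=X_u$ and $X=X_v-\sum_{w\ne u}h_w(X_w)$, where $u$ is the last node of $D$ in a topological order.

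**Definition.** A *certificate for $v$ on $S$* is a decomposition $X_v=h(X_S)+N$ in which $h$ is affine in no $u\in S$ and $N\perp\!\!\!\perp X_S$. In a *pairwise certificate*, $h$ is additive and affine in no $u\in S$, and $N$ need only be independent of each $X_u$, $u\in S$, separately.

In the settings of Theorem 5, either kind of certificate implies $S\subseteq\mathrm{an}(v)$. When the terms are square-integrable, $h$ is the regression function or its additive least-squares version, up to a constant. One regression therefore suffices to check a certificate.

### 4.2 Failure of the Common-Child Rule

The common-child rule presumes that a PANM also excludes unidentified confounders. This can fail even when every mechanism is nonlinear.

**Proposition 6.** *For every $p\ge4$ there is a CAM with $p$ nodes, $p$ edges, standard Gaussian noises and analytic mechanisms that has the following properties. It is a restricted ANM, and some run of Algorithm 1 of Huang and Zhou, started at its CPDAG, reverses $p-1$ edges.*

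Put $\ell=p-2$. The model is

$$Z_1=\varepsilon_1,\qquad Z_j=\tanh Z_{j-1}+\varepsilon_j\quad(2\le j\le\ell),$$

$$X=g(Z_\ell)+\varepsilon_X,\qquad Y=g(Z_\ell)+X^2+\varepsilon_Y, \tag{4}$$

where $g$ is the increasing function that makes $g(Z_\ell)$ standard normal. The pair $(X,Y)$ follows a PANM in the correct direction although $Z_\ell$ confounds it. The rule then makes $Z_\ell$ a child of both, and the error travels along the whole chain.

This contradicts the population theorem in their Section 3.2, since the algorithm may choose any edge that fits. Their practical preference for edges with few shared neighbors does not remove the problem. If the chain is deleted and $Z_\ell$ is kept as a source with the same law, all three remaining edges have one shared neighbor.

### 4.3 A Corrected Algorithm

We can recover the graph using only what a certificate proves. If $j\to k$, acyclicity forces every parent of $j$ that is adjacent to $k$ to be a parent of $k$. We include these nodes when testing the direction $j\to k$, and define

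$$S_{\mathcal G}(j,k)=\{j\}\cup\mathrm{pa}_{\mathcal G}(k)\cup\big(\mathrm{pa}_{\mathcal G}(j)\cap\mathrm{adj}(k)\big).$$

> **Algorithm A: Orientation by Certificates**
>
> **Input:** a PDAG $\mathcal G$.
>
> 1. Search for an ordered pair $(j,k)$ such that $j-k$ is undirected and $k$ has a certificate on $S_{\mathcal G}(j,k)$.
> 2. If there is none, return $\mathcal G$.
> 3. Otherwise orient $u\to k$ for all $u\in S_{\mathcal G}(j,k)$, and go to step 1.

**Theorem 7.** *Assume (1), with no $f_i$ affine in any of its arguments. Suppose either that all non-source noises are Gaussian, or that they are all regular and every $X_i$ is light-tailed. Let the input have the skeleton and v-structures of $\mathcal G_0$ and no incorrectly directed edge.*

*Then every run of Algorithm A returns $\mathcal G_0$. It checks at most $2m(2d+1)$ distinct pairs $(k,S)$, each with $|S|\le2d+1$, where $m$ is the number of undirected input edges and $d$ is the maximum in-degree of $\mathcal G_0$. For a CAM, the same holds with pairwise certificates.*

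The input may be the CPDAG, with or without background knowledge. Meek's rules are not needed. Like the procedure of Huang and Zhou, the algorithm avoids the search over subsets of neighbors used by Tillman et al. (2009). In model (4) it may orient $X\to Y$ first, but it draws no conclusion about $Z_\ell$ from that step.

**Remark.** In the light-tailed case with no Gaussian noise, Theorem 2 lets us replace "affine" by "constant" in Theorems 5 and 7 and in the definition of a certificate. Linear mechanisms are then allowed.

## 5. Discussion

Under Gaussian noise, or regular noise with light tails, a nonlinear PANM certifies the direction of an edge. It does not certify that confounders are absent. Directions alone suffice to orient a CPDAG, provided that later regressions include the parents implied by acyclicity.

Our results concern the population, and Theorem 7 takes the skeleton and v-structures as given. Theorem 4(b) limits what can be expected from finite samples when the nonlinearity is weak. We do not know whether Theorem 2 remains true without monotone tails of the noise density. A description of all noise laws for which the conclusion of Theorem 1 holds is also open.

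## Appendix A. Proofs

We use three classical theorems (see Levin, 1996; Lukacs, 1970).

- **Hadamard.** If two nonzero entire functions of order at most $\rho<\infty$ have the same zeros with multiplicity, their ratio is $e^Q$ for a polynomial $Q$ of degree at most $\rho$.
- **Marcinkiewicz.** If $Q$ is a polynomial and $e^Q$ is a characteristic function, then $\deg Q\le2$.
- **Cramér.** If a sum of two independent nondegenerate variables is Gaussian, then both are Gaussian.

Suppose that (2) holds and that $\varepsilon$ has a bounded, positive, continuous density $q$. For a function $\psi$ with $\mathbb E|\psi(X)|<\infty$, put

$$F_\psi(y)=\mathbb E[\psi(X)\,q(y-W)].$$

This is a continuous density of the measure $A\mapsto\mathbb E[\psi(X)\mathbf 1\{Y\in A\}]$. In particular, $p_Y=F_1>0$ is the density of $Y$. If (3) also holds, computing the same measure from (3) gives

$$F_\psi(y)=p_Y(y)\,\mathbb E\,\psi(h(y)+N)\quad\text{for almost every }y. \tag{5}$$

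When $q=\varphi$ and $\psi>0$, Hölder's inequality shows that

$$y\mapsto\log F_\psi(y)+y^2/2=\log\mathbb E\big[\psi(X)\varphi(W)e^{yW}\big]\quad\text{is convex.} \tag{6}$$

### A.1 Proof of Theorem 1

Rescale $Y$ so that $q=\varphi$.

*Step 1: $h$ is a polynomial of degree at most two.* For real $w$ and complex $z$ we have $|\varphi(z-w)|\le e^{|z|^2/2}$. Hence, for bounded $\psi$, the function $F_\psi$ extends to an entire function of order at most two.

Let $\chi(t)=\mathbb Ee^{itN}$, and choose $\tau>0$ such that $\chi$ has no zero in $[0,\tau]$. For $0<t\le\tau$, let $\psi_t(x)=e^{itx}$ and define the meromorphic function

$$E_t=\frac{F_{\psi_t}}{\chi(t)\,p_Y}.$$

By (5), $E_t(y)=e^{ith(y)}$ for almost every real $y$. The identity theorem gives $E_\tau=(E_{\tau/n})^n$ for every $n\ge1$. The order of any zero or pole of $E_\tau$ is thus divisible by every $n$. Since $E_\tau$ is not identically zero, it has neither zeros nor poles.

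Hadamard's theorem now gives $E_\tau=e^{i\tau P}$ for a polynomial $P$ of degree at most two. The polynomial is real because $|E_\tau|=1$ on $\mathbb R$.

The function $E_{\tau/n}e^{-i\tau P/n}$ is continuous on $\mathbb R$ and takes values among the $n$th roots of unity, so it is constant. Hence, for $y,y'$ outside one null set,

$$(h-P)(y)-(h-P)(y')\in(2\pi n/\tau)\,\mathbb Z\quad\text{for all }n.$$

This difference must be zero. After a change on a null set, $h$ is therefore a polynomial of degree at most two.

*Step 2: the quadratic term vanishes.* Let $r(x)=\mathbb E\varphi(x-N)$, a smooth positive probability density. Put $\nu=\log r$ and $\xi=\log p_Y$. For $u\in\mathbb R$, take $\psi(x)=\varphi(u-x)$ in (5). Then $F_\psi(y)=p_Y(y)\,r(u-h(y))$, and by continuity this holds for all $y$. Differentiating twice and using (6), we get

$$\xi''(y)+\nu''(u-h(y))\,h'(y)^2-\nu'(u-h(y))\,h''\ge-1\quad\text{for all }u,y.$$

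A convex function dominates an affine one, so integrability of $r$ prevents $\nu$ from being convex. Choose $x_0$ with $\nu''(x_0)<0$ and set $u=x_0+h(y)$. This yields

$$\xi''(y)\ge|\nu''(x_0)|\,h'(y)^2+\nu'(x_0)\,h''-1 .$$

If the constant $h''$ were nonzero, then $\xi''(y)\to\infty$ as $y\to\infty$, and so $\xi(y)\to\infty$. This contradicts $p_Y\le1$. ∎

### A.2 Proof of Theorem 2

*Step 1: $h$ is monotone.* A regular density $q$ is bounded. Taking $\psi(x)=e^{tx}$ in (5) shows that $M(t)=\mathbb Ee^{tN}$ is finite for all real $t$, and that

$$\mathbb E[e^{tX}q(y-W)]=M(t)\,e^{th(y)}p_Y(y) \tag{7}$$

for almost every $y$. The case $t=1$ shows that $h$ has a continuous version. For that version, (7) holds for all $t$ and $y$.

Fix $a<b<c$. There is a constant $C$ such that

$$q(b-w)\le C\,[q(a-w)+q(c-w)]\quad\text{for all }w.$$

For $w\le a-L$ and for $w\ge c+L$, this follows from monotonicity of the tails. On the remaining compact interval it follows from positivity and continuity. Combining it with (7) gives

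$$e^{th(b)}p_Y(b)\le C\big[e^{th(a)}p_Y(a)+e^{th(c)}p_Y(c)\big].$$

Letting $t\to\pm\infty$ shows that $h(b)$ lies between $h(a)$ and $h(c)$. Since this holds for all $a<b<c$, the function $h$ is monotone.

*Step 2: the noise.* If $\varepsilon$ is Gaussian, Theorem 1 applies. Suppose that it is not. By Fubini's theorem, the independent summands $W$ and $\varepsilon$ of $Y$ are light-tailed. The bound $|zx|\le|x|^{1+\delta}+|z|^{1+1/\delta}$ shows that $z\mapsto\mathbb Ee^{z\varepsilon}$ is entire of finite order. By the theorems of Hadamard and Marcinkiewicz, it has a zero $z_0$. For real $t$, (2) and (3) give

$$0=\mathbb Ee^{z_0\varepsilon}\;\mathbb Ee^{z_0W+itX}=\mathbb Ee^{z_0Y+itX}=\mathbb Ee^{itN}\;\mathbb E\big[e^{z_0Y}e^{ith(Y)}\big].$$

The characteristic function of $N$ is entire, so its zeros are isolated. By continuity, the last factor vanishes for all $t$. Uniqueness of Fourier transforms then gives

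$$\mathbb E\big[e^{z_0Y}\mathbf 1\{h(Y)\in J\}\big]=0\quad\text{for every Borel set }J. \tag{8}$$

If $h$ is not constant, there are $a<c$ with $h(a)\ne h(c)$ and $|z_0|(c-a)<1$. Let $J$ be the open interval between $h(a)$ and $h(c)$. By continuity and monotonicity, $h^{-1}(J)$ is a nonempty open subset of $(a,c)$. On this set, $e^{z_0(y-a)}$ has positive real part and $p_Y>0$. This contradicts (8). ∎

### A.3 Proof of Proposition 3

The logistic density $\lambda$ satisfies $|\lambda'|\le\lambda$ and $|\lambda''|\le\lambda$. The joint density $f(x,y)=\lambda(y)\lambda(x-h(y))$ therefore satisfies

$$|\partial_y^2f|\le Cf,\qquad C=(1+\sup|h'|)^2+\sup|h''|.$$

For $0<s<C^{-1/2}$, the function $\tilde f=f-s^2\partial_y^2f$ is positive and integrable. Its Fourier transform in $y$ is that of $f$ multiplied by $1+s^2\omega^2$. Taking $\omega=0$ shows that $\tilde f$ is a probability density.

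Draw $(X,W)$ from $\tilde f$, and let $\varepsilon$ be an independent Laplace variable with characteristic function $(1+s^2\omega^2)^{-1}$. Then $(X,W+\varepsilon)$ has density $f$. ∎

### A.4 Proof of Theorem 4

*Part (a).* Below, $C$ denotes constants depending only on $K$, and functions are evaluated at $Y$ inside $\|\cdot\|$. Theorem 1 gives $I>0$, and we may assume $I<1$. Put

$$N=X-h(Y),\qquad M(t)=\mathbb Ee^{tN},\qquad m_t(y)=\mathbb E[e^{tN}\mid Y=y],\qquad T^2=\frac{\log(1/I)}{8K^2}.$$

We use the continuous versions of conditional expectations given by the ratios $F_\psi/p_Y$.

By Jensen's inequality, $\mathbb Ee^{h(Y)^2/K^2}\le2$. Since $sx\le x^2/K^2+K^2s^2/4$, both $\mathbb Ee^{sX}$ and $\mathbb Ee^{sh(Y)}$ are at most $2e^{K^2s^2/4}$. The Cauchy–Schwarz inequality gives $M(2t)\le2e^{4K^2t^2}$.

Let $P$ be the law of $(N,Y)$ and $Q$ the product of its marginals. By Pinsker's inequality, $|P-Q|$ has total mass at most $\sqrt{2I}$. Hence, for $t=\pm T$,

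$$\mathbb E|m_t(Y)-M(t)|\le\int e^{tn}\,d|P-Q|(n,y)\le\big(2M(2t)\big)^{1/2}(2I)^{1/4}\le3 .$$

Because $\mathbb E[N\mid Y]=0$, we have $m_t\ge1$ and $M(t)\ge1$. Put $e_t=\log m_t-\log M(t)$. The inequality $\log(1+x)\le\sqrt x$ gives $e_t^2\le|m_t-M(t)|$, so $\|e_{\pm T}\|\le\sqrt3$.

Let $A_0(y)=\log p_Y(y)+y^2/2$. By (6) with $\psi(x)=e^{\pm Tx}$, both functions

$$A_\pm=A_0\pm Th+e_{\pm T}$$

are convex. Jensen's inequality and $\mathbb EW^2\le K^2$ give $-C(1+y^2)\le\log p_Y(y)\le0$. Thus $\|A_0\|\le C$, and $p_Y\ge1/C$ on $[-2,2]$.

The convex function $B=A_++A_-=2A_0+e_T+e_{-T}$ therefore satisfies $\|B\|\le C$ and $\int_{-2}^2|B|\le C$. We next bound its tangent at zero.

- Averaging over $[y-1,y+1]$ gives $B(y)\le C$ for $|y|\le1$.
- The inequality $\int_0^1B\le(B(0)+B(1))/2$ gives $B(0)\ge-C$.
- The inequalities $B(0)-B(-1)\le B'(0)\le B(1)-B(0)$ give $|B'(0)|\le C$.

Let $L_\pm$ be the tangent lines of $A_\pm$ at zero. Their sum is the tangent line of $B$, and convexity gives

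$$0\le A_+-L_+\le B-(L_++L_-).$$

Hence $\|A_+-L_+\|\le C$, and

$$T\eta\le\|Th-L_+\|\le\|A_+-L_+\|+\|A_0\|+\|e_T\|\le C .$$

By the definition of $T$, this proves (a).

*Part (b).* Let $R=1/(8\theta)\ge1$, and let $(X,Y)$ have density proportional to

$$\mathbf 1\{|x|\le R\}\exp\big(-x^2/2-y^2/4+\theta xy^2\big).$$

Given $X=x$, the variable $Y$ is centered normal with variance $v(x)=(1/2-2\theta x)^{-1}\in[4/3,4]$. We may thus write $Y=\sqrt{v(X)-1}\,G+\varepsilon$, with $X,G,\varepsilon$ independent and $G,\varepsilon$ standard normal. The density of $X$ is at most an absolute constant times $\varphi$, and $\mathbb EY^4\le48$. The law therefore belongs to $\mathcal P_K$ for an absolute $K$.

Given $Y=y$, the law of $X$ is $\mathcal N(\theta y^2,1)$ conditioned on $[-R,R]$. Its Kullback–Leibler divergence from $\mathcal N(\theta y^2,1)$ is

$$\Delta(y)=-\log\mathbb P(|\theta y^2+G|\le R).$$

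If $\theta y^2\le R/2$, then $\Delta(y)\le Ce^{-R^2/8}$. For all $y$ we have $\Delta(y)\le C(1+y^4)$, since $R\ge1$. Moreover,

$$\mathbb P(\theta Y^2>R/2)\le2e^{-1/(128\theta^2)}.$$

The Cauchy–Schwarz inequality now gives $\mathbb E\Delta(Y)\le e^{-c/\theta^2}$ for small $\theta$.

For any law $P$ with mean $\mu$,

$$\mathrm{KL}(P\,\|\,\mathcal N(a,1))=\mathrm{KL}(P\,\|\,\mathcal N(\mu,1))+(\mu-a)^2/2 .$$

Applying this conditionally on $Y$ yields

$$\mathbb E\Delta(Y)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(N\mid Y)\,\|\,\mathcal N(0,1)\big)+\tfrac12\|h(Y)-\theta Y^2\|^2\ge I+\tfrac12\|h(Y)-\theta Y^2\|^2 .$$

This bounds $I$ and shows that $\|h(Y)-\theta Y^2\|=o(\theta)$. By symmetry of $Y$, the squared distance from $Y^2$ to the affine functions of $Y$ is $\mathrm{Var}(Y^2)\ge2\,\mathbb Ev(X)^2\ge32/9$. Hence $\eta\ge\theta$ for small $\theta$. ∎

### A.5 Proof of Theorem 5

Let $u$ be the last node of $D$ in a topological order. No node of $\{v\}\cup(S\setminus u)$ is a descendant of $u$. Indeed, a descendant in $\{v\}\cup\mathrm{an}(v)$ would make $u$ an ancestor of $v$, and a descendant in $D$ would come after $u$. With $Z=X_{S\setminus u}$ and $W=f_u(X_{\mathrm{pa}(u)})$, we obtain

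$$X_u=W+\varepsilon_u,\qquad\varepsilon_u\perp\!\!\!\perp(W,X_v,Z).$$

In case (b), put $X=X_v-\sum_{w\ne u}h_w(X_w)$. Then $X_u$ has private Gaussian noise relative to $X$, and $X=h_u(X_u)+N$ is a backward fit. By Theorem 1, $h_u$ is affine.

In cases (a) and (c), condition on $Z=z$. For almost every $z$, the noise $\varepsilon_u$ keeps its law and remains independent of $(W,X_v)$, while $N$ remains independent of $X_u$. In case (c), $X_v$ and $X_u$ also remain light-tailed. By Theorem 1 or 2, $h(\cdot,z)$ is almost everywhere affine. Its coefficients are measurable in $z$, since they are determined by its integrals over $[0,1]$ and $[1,2]$. ∎

### A.6 Proof of Proposition 6

In (4), $g=\Phi^{-1}\circ H$, where $H(z)=\mathbb E\,\Phi(z-\tanh Z_{\ell-1})$ is the distribution function of $Z_\ell$. Thus $g$ is an analytic increasing bijection of $\mathbb R$. The variable $\tanh Z_{\ell-1}$ is bounded and nondegenerate, so Cramér's theorem shows that $Z_\ell$ is not Gaussian. Hence $g$ is not affine, and (4) is a CAM.

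A restricted ANM requires that the differential equation of Hoyer et al. (2008) fail for suitable sections $f$ of the mechanisms; see Appendix A of Huang and Zhou (2025). For standard Gaussian noise and input log-density $\xi$, that equation reads

$$\xi'''=\xi''\,\frac{f''}{f'}+2f''f'-(y-f(x))\Big(f'''-\frac{(f'')^2}{f'}\Big)$$

for all $x,y$ with $f'(x)\ne0$, where the derivatives are evaluated at $x$. Varying $y$ forces $(f''/f')'=0$, whatever $\xi$ is. An analytic solution $f$ must then be affine or of the form $a+be^{cx}$. Up to additive constants, the sections in (4) are $\tanh$, $g$ and $x^2$. None has either form, so the model is a restricted ANM.

The DAG has $p$ edges and no v-structure, so its CPDAG is undirected. With $U=g(Z_\ell)$, we have

$$X=U+\varepsilon_X,\qquad Y=X^2+X/2+\big[(U-\varepsilon_X)/2+\varepsilon_Y\big].$$

The variables $U,\varepsilon_X,\varepsilon_Y$ are independent standard normals, so the bracket is Gaussian and independent of $X$. The function $x^2+x/2$ also violates the differential equation, by the same argument after rescaling. Hence $X-Y$ follows the PANM with empty parent sets.

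A run that selects this edge orients $X\to Y$. The common-child rule then gives $X\to Z_\ell$ and $Y\to Z_\ell$. Meek's first rule gives $Z_\ell\to Z_{\ell-1}\to\dots\to Z_1$. Only $X\to Y$ is correct. ∎

### A.7 Proof of Theorem 7

*Every orientation is correct.* By construction, $S_{\mathcal G}(j,k)\subseteq\mathrm{adj}(k)$. Any non-ancestor of $k$ in this set is a child of $k$, and so is not a source. Theorem 5 therefore applies, and a certificate gives

$$S_{\mathcal G}(j,k)\subseteq\mathrm{adj}(k)\cap\mathrm{an}(k)=\mathrm{pa}(k).$$

Each iteration directs at least the edge $j-k$, so the algorithm terminates.

*The algorithm does not stop early.* Suppose that $\mathcal G\ne\mathcal G_0$, and fix a topological order of $\mathcal G_0$. Let $k$ be the first node for which $U=\mathrm{pa}(k)\setminus\mathrm{pa}_{\mathcal G}(k)$ is nonempty, and let $j$ be the last node of $U$. Then $j-k$ is undirected, and $\mathrm{pa}_{\mathcal G}(j)=\mathrm{pa}(j)$ by the choice of $k$.

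Every other $i\in U$ is adjacent to $j$, since otherwise $i\to k\leftarrow j$ would be a v-structure and would already be directed. Since $i$ precedes $j$, it is a parent of $j$. Thus $\mathrm{pa}(k)\subseteq S_{\mathcal G}(j,k)$. Conversely, a parent of $j$ that is adjacent to $k$ precedes $k$, so it is a parent of $k$. Hence $S_{\mathcal G}(j,k)=\mathrm{pa}(k)$, and the structural equation of $k$ is a certificate on this set. In a CAM it is also a pairwise certificate.

*Number of checks.* For each of the $2m$ ordered pairs, the set $S_{\mathcal G}(j,k)$ only grows during a run, and its size lies between $1$ and $2d+1$. It therefore takes at most $2d+1$ values. ∎

## References

P. Bühlmann, J. Peters, and J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals of Statistics*, 42:2526–2556, 2014.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41:405–414, 1936.

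B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106:1602–1614, 2011.

P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.

S. Huang and Q. Zhou. Nonlinear causal discovery through a sequential edge orientation approach. arXiv:2506.05590, 2025.

D. Janzing, J. Peters, J. Mooij, and B. Schölkopf. Identifying confounders using additive noise models. *UAI*, 2009.

B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

E. Lukacs. *Characteristic Functions*. Griffin, second edition, 1970.

T. N. Maeda and S. Shimizu. Causal additive models with unobserved variables. *UAI*, 2021.

D. Meier, S. Hiremath, P. Ghosal, and K. Gan. When additive noise meets unobserved mediators: Bivariate denoising diffusion for causal discovery. arXiv:2506.23374, 2025.

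F. Montagna, P. M. Faller, P. Blöbaum, E. Kirschbaum, and F. Locatello. Score matching through the roof: Linear, nonlinear, and latent variables causal discovery. *CLeaR*, 2025.

J. Peters, J. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15:2009–2053, 2014.

T. Pham, T. N. Maeda, and S. Shimizu. Causal additive models with unobserved causal paths and backdoor paths. *AISTATS*, 2026.

P. Rolland, V. Cevher, M. Kleindessner, C. Russell, D. Janzing, B. Schölkopf, and F. Locatello. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.

D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5:266–283, 1976.

N. A. Sapogov. The stability problem for a theorem of Cramér. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 15:205–218, 1951.

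S. M. Schennach and Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association*, 108:177–186, 2013.

R. Tillman, A. Gretton, and P. Spirtes. Nonlinear directed acyclic structure learning with weakly additive noise models. *NeurIPS*, 2009.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.
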